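# Asymptotically exact data augmentation: Gaussian comparisons and worst-case bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically exact data augmentation replaces a density π ∝ e^{−f} on ℝ^d, or each of its factors, by a Gaussian smoothing at scale ρ. Vono, Dobigeon and Chainais bounded the resulting total variation bias for Lipschitz potentials and for convex gradient-Lipschitz potentials. This paper replaces both bounds by optimal comparisons with a pair of Gaussian distributions. If f is L-Lipschitz, smoothing moves the probit of any event by at most Lρ/2, and this is the best dimension-free constant for every value of Lρ. If f is convex with an M-Lipschitz gradient, we find the exact worst-case bias for every d and ρ. It is attained only by Gaussian targets with covariance I_d/M. For products of possibly non-convex Lipschitz factors, we determine the worst-case bias up to a universal constant, jointly in all parameters.

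## 1 Introduction

Auxiliary variables are a long-standing device for simplifying Monte Carlo inference. When no convenient exact augmentation exists, one can tie a copy of the parameter to the original through a Gaussian kernel and accept some bias. Global consensus Monte Carlo (Rendell et al., 2021) is one example. Vono, Dobigeon and Chainais (2019), hereafter VDC, studied such models under the name asymptotically exact data augmentation (AXDA). Samplers tend to slow down as the kernel narrows, so a pessimistic bias bound has a computational cost.

The aim of this paper is to find how large the bias can actually be under the assumptions of VDC. Section 2 recalls the model, and Section 3 reviews earlier bounds and the tools we borrow. Section 4 states the results, which Section 5 evaluates numerically. The proofs are in the supplementary material.

## 2 The augmented model

### 2.1 Model

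Let Z ~ N(0,I_d) and let $P_tg(\theta)=\mathbb E\,g(\theta+\sqrt t\,Z)$. The smoothed version of a potential g is $g_\rho=-\log P_{\rho^2}e^{-g}$. For a target $\pi\propto e^{-f}$, the AXDA marginal is $\pi_\rho=P_{\rho^2}\pi\propto e^{-f_\rho}$.

Under multiple splitting, $f=\sum_{j=1}^Jf_j$, each factor has its own tolerance $\rho_j\ge0$, and
$$\pi_\rho\propto\exp\Big(-\sum_{j=1}^J(f_j)_{\rho_j}\Big).$$
Throughout, $e^{-f}$ is integrable and π is a density in θ. We do not treat the reading of π as a likelihood, which VDC also allow.

### 2.2 Assumptions and notation

We use two assumptions separately, with L, M > 0.

- **(A1)** f is L-Lipschitz for the Euclidean norm |·|.
- **(A2)** f is convex and ∇f is M-Lipschitz.

We write $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. The standard normal distribution function is Φ. The density and distribution function of $\chi^2_d$ are $p_d$ and $F_d$, and $\chi^2_0=0$.

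## 3 Revisiting existing bounds

**Lipschitz potentials.** Theorem 1 of VDC can be written as
$$\|\pi_\rho-\pi\|_{\rm TV}\le1-\frac{\mathbb Ee^{-L\rho|Z|}}{\mathbb Ee^{L\rho|Z|}}.\tag{1}$$
For large d, the first-order term in ρ is about $2L\rho\sqrt d$. Their Corollary 3 gives $2\sqrt d\sum_jL_j\rho_j$ under multiple splitting, and Vono, Paulin and Doucet (2022) extend it to factors composed with matrices.

For one factor, the factor $\sqrt d$ can be removed by a classical argument (compare Ledoux, 1994). Averaging $\|\pi(\cdot+v)-\pi\|_1\le\int|v\cdot\nabla\pi|$ over v = ρZ gives the bound $L\rho/\sqrt{2\pi}$. The questions addressed here are the optimal comparison and the case of several factors.

**Smooth potentials.** Under (A2), Theorem 2 of VDC gives a bound of order $dM\rho^2$. Vono, Paulin and Doucet (2022) and Plassier et al. (2021) obtain related bounds, also linear in d. For integers q ≥ 2 with $qM\rho^2<1$, Chewi and Wibisono (2026, Lemma 6) bound the Rényi divergence by
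$$\mathcal R_q(\pi_\rho\|\pi)\le\frac d{2(q-1)}\log\frac1{1-qM\rho^2}.\tag{2}$$
The scale $\rho^2\approx1/(M\sqrt d)$ that appears below is familiar from proximal sampling (Fan et al., 2023). Our contribution is the exact extremal value.

**Borrowed tools.** Inequality (3) below has the form of Gaussian differential privacy (Dong et al., 2022). Lemma 1 is a continuous-time version of its fully adaptive composition rule (Smith and Thakurta, 2022; Koskela et al., 2022). The proof of Theorem 2 combines the gamma Stein equation (Luk, 1994), divergence-free tensors built from a Hessian (Reilly, 1973), and the Bernoulli representation of eigenvalues used for determinantal processes (Hough et al., 2006). Reaction terms made of inner products of scores, as in the proof of Theorem 3, appear in Skreta et al. (2025).

## 4 Theoretical guarantees

### 4.1 Lipschitz potential

**Theorem 1.** *Let f satisfy (A1). For every Borel set B with 0 < π(B) < 1,*
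$$\big|\Phi^{-1}(\pi_\rho(B))-\Phi^{-1}(\pi(B))\big|\le\frac{L\rho}2.\tag{3}$$
*Consequently,*
$$\|\pi_\rho-\pi\|_{\rm TV}\le2\Phi(L\rho/4)-1\le L\rho/\sqrt{8\pi}.\tag{4}$$
*For every L, ρ > 0, the supremum of the left side of (3) over d, f and B equals Lρ/2. Moreover,*
$$\sup_{d,f}\|\pi_\rho-\pi\|_{\rm TV}\ge\max\Big\{2\Phi(0.9\,L\rho/4)-1,\ 1-\tfrac32e^{-L^2\rho^2/32}\Big\}.\tag{5}$$

The right side of (1) increases with d. At d = 1 it equals $1-\Phi(-L\rho)/\Phi(L\rho)$, which is at least $2\Phi(L\rho)-1$. Hence (4) strictly improves (1) for every d and every ρ > 0. It is also at most half the classical bound.

By (5) and the concavity of Φ on [0,∞), no dimension-free bound can be smaller than 0.9 times $2\Phi(L\rho/4)-1$. The exponent 1/32 with which this bound approaches one is also optimal.

### 4.2 Convex and gradient-Lipschitz potential

**Theorem 2.** *Let f satisfy (A2), let ρ > 0, and set $\tau=M\rho^2$ and $c_\tau=d\log(1+\tau)/\tau$. For every Borel set B with 0 < π(B) < 1,*
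$$\pi_\rho(B)\ge F_d\Big(\frac{F_d^{-1}(\pi(B))}{1+\tau}\Big).\tag{6}$$
*Consequently,*
$$\|\pi_\rho-\pi\|_{\rm TV}\le\big\|N(0,(1+\tau)I_d)-N(0,I_d)\big\|_{\rm TV}=F_d((1+\tau)c_\tau)-F_d(c_\tau).\tag{7}$$
*Equality holds in (7) if and only if $\pi=N(m,I_d/M)$ for some m.*

The Gaussian target is extremal for other discrepancies too.

**Corollary 1.** *Under (A2), every Csiszár divergence between π and $\pi_\rho$, in either order, is at most its value for $\pi=N(0,I_d/M)$. In particular, for real q > 1 with (q−1)τ < 1,*
$$\mathcal R_q(\pi_\rho\|\pi)\le\frac d2\Big[\frac1{q-1}\log\frac1{1-(q-1)\tau}-\log(1+\tau)\Big].\tag{8}$$
*In addition, $\|\pi_\rho-\pi\|_{\rm TV}\le\sqrt{d/(4\pi)}\,\log(1+M\rho^2)$.*

As τ → 0, the right side of (8) is equivalent to $qd\tau^2/4$, whereas (2) is of order dτ.

### 4.3 Multiple splitting

Let each $f_j$ be $L_j$-Lipschitz, with $L_j>0$ and no convexity assumed. Set $\Lambda=\sum_jL_j$ and
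$$S^2=\sum_{i,j}L_iL_j\min(\rho_i,\rho_j)^2,\qquad R=\sum_jL_j(\Lambda-L_j)\rho_j^2,$$
$$R_d=\sum_jL_j\rho_j\min\{\sqrt d,(\Lambda-L_j)\rho_j\}.$$
Let $\mathcal B_d$ be the supremum of $\|\pi_\rho-\pi\|_{\rm TV}$ over all such families on ℝ^d.

**Theorem 3.**

*i) For every d, $\mathcal B_d\le2\Phi(S/4)-1+\tanh(R/4)$.*

*ii) There is a universal $c_0>0$ such that, for all d, J, $(L_j)$ and $(\rho_j)$,*
$$c_0\min\{1,S+R_d\}\le\mathcal B_d\le\min\{1,(S+R_d)/2\}.$$

*iii) If J = 2, then $\sup_d\mathcal B_d\ge\tanh(R/4)$.*

With a common tolerance ρ, part i) gives $\Lambda\rho/\sqrt{8\pi}+\Lambda^2\rho^2/4$. This removes the dimension from Corollary 3 of VDC.

Unequal tolerances behave differently. For J = 2 and $\rho_1=0$, we have $S=L_2\rho_2$ and $R=L_1L_2\rho_2^2$. If S → 0 with R fixed, then $\sup_d\mathcal B_d\to\tanh(R/4)$. A small value of $\sum_jL_j\rho_j$ therefore does not ensure a small bias uniformly in d.

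### 4.4 Credibility regions

Let $\pi_\rho(C)=1-\alpha$ with 0 < α < 1. Under (A1), inequality (3) gives
$$\Phi\big(\Phi^{-1}(1-\alpha)-L\rho/2\big)\le\pi(C)\le\Phi\big(\Phi^{-1}(1-\alpha)+L\rho/2\big).$$
Under (A2), applying (6) to C and to its complement gives
$$1-F_d\big((1+\tau)F_d^{-1}(\alpha)\big)\le\pi(C)\le F_d\big((1+\tau)F_d^{-1}(1-\alpha)\big).$$

## 5 Numerical illustrations

The table compares rounded values of the bounds.

| Setting | Quantity | VDC | This paper |
|---|---|---|---|
| (A1), Lρ = 0.1, d = 1 | Total variation | 0.148 | 0.020 |
| (A1), Lρ = 0.1, d = 100 | Total variation | 0.86 | 0.020 |
| (A1), Lρ = 1, d = 1 | Coverage of a 95% region | [0.34, 1] | [0.873, 0.985] |
| (A2), Mρ² = 10⁻³, d = 10⁴ | Total variation | above 0.999 | 0.028 |

## 6 Conclusion

For smooth log-concave targets, the worst-case AXDA bias is exactly that of a Gaussian. For Lipschitz potentials, the optimal dimension-free probit shift is Lρ/2, and the worst-case bias under multiple splitting has order min{1, S + R_d}. The exact worst-case total variation under (A1) remains open. Inequalities (4) and (5) locate it within ten percent.

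---

## Supplementary material: proofs

### S.1 Preliminaries

If g is L-Lipschitz, then so is $g_\rho$. Jensen's inequality and Gaussian concentration give
$$0\le P_{\rho^2}g-g_\rho\le L^2\rho^2/2,\qquad|P_{\rho^2}g-g|\le L\rho\sqrt d.\tag{9}$$
In particular, $\pi_\rho$ is well defined under multiple splitting. We also use the following four facts.

**Tilting.** If $\nu'\propto e^w\nu$ and sup w − inf w ≤ r, then the odds of any event change by a factor at most $e^r$. Hence $\|\nu'-\nu\|_{\rm TV}\le\tanh(r/4)\le r/4$.

**Mollification.** Mollifying Lipschitz potentials preserves their Lipschitz bounds and approximates them, and their smoothed versions, uniformly. In the Lipschitz upper bounds we may therefore assume that the potentials are smooth, with bounded derivatives of every positive order.

**Periodic examples.** Lipschitz potentials $f_j$ on a torus $(\mathbb R/\ell\mathbb Z)^d$ define measures π and $\pi_\rho$ on that torus. Extend them periodically and replace $f_1$ by $(1-\varepsilon)f_1+\varepsilon L_1|x|$. This gives an admissible family on ℝ^d.

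After subtracting $\varepsilon L_1|x|$, the new potential and its smoothed version converge uniformly to the old ones as ε → 0. The density proportional to $e^{-\varepsilon L_1|x|}$, reduced modulo the lattice, has an $\varepsilon L_1$-Lipschitz logarithm, so it converges uniformly to the uniform density. Thus the probabilities of periodic sets converge to their torus values. Torus examples may therefore be used in lower bounds.

**Radial increments.** Let X ∈ ℝ^d be independent of Z, with |X|/d → 1/λ in probability. Expanding the square gives
$$|X+\rho Z|-|X|=\rho\xi+\lambda\rho^2/2+o_{\mathbb P}(1),\qquad d\to\infty,\tag{10}$$
where ξ = Z·X/|X| is standard normal and independent of X.

### S.2 Proof of Theorem 1

**Lemma 1.** *Let f be smooth with bounded derivatives of positive order. Let $b_s(x)$ be bounded, measurable and uniformly Lipschitz in x, with $\int_0^T\sup_x|b_s(x)|^2ds\le\mu^2$. Let ν be the law at time T of*
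$$dX_s=\big(-\tfrac12\nabla f+b_s\big)(X_s)\,ds+dW_s,\qquad X_0\sim\pi.$$
*Then $|\Phi^{-1}(\nu(B))-\Phi^{-1}(\pi(B))|\le\mu$ whenever 0 < π(B) < 1, and $\|\nu-\pi\|_{\rm TV}\le2\Phi(\mu/2)-1$.*

*Proof.* We may assume μ > 0. Work with the stationary diffusion obtained for b = 0, and put $\mathcal M=\int_0^Tb_s(X_s)\cdot dW_s$. Its quadratic variation satisfies $\langle\mathcal M\rangle\le\mu^2$. With an independent standard normal ξ, set
$$\mathcal N=\mathcal M+\sqrt{\mu^2-\langle\mathcal M\rangle}\,\xi.$$
By Novikov's criterion, for every real λ,
$$\mathbb Ee^{\lambda\mathcal N}=e^{\lambda^2\mu^2/2}\,\mathbb Ee^{\lambda\mathcal M-\lambda^2\langle\mathcal M\rangle/2}=e^{\lambda^2\mu^2/2}.$$
Thus $\mathcal N\sim N(0,\mu^2)$. Girsanov's theorem gives
$$\nu(B)=\mathbb E\big[1_B(X_T)e^{\mathcal M-\langle\mathcal M\rangle/2}\big]=\mathbb E\big[1_B(X_T)e^{\mathcal N-\mu^2/2}\big].$$
Among events of probability π(B), the last expectation is largest for an upper tail of $\mathcal N$. Hence $\nu(B)\le\Phi(\Phi^{-1}(\pi(B))+\mu)$. Taking complements gives the other direction. Finally, $\max_x[\Phi(x+\mu)-\Phi(x)]=2\Phi(\mu/2)-1$. ∎

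Taking b = ∇f/2 and T = ρ² gives $\nu=\pi_\rho$ and proves (3) and (4). For the lower bounds, rescale so that ρ = 1.

**Optimality of (3).** Fix h ≥ 1, take d > 2h², and put r = d/(2h). Consider a torus whose volume is n times that of a ball of radius r, with n large. Place n centres in it, let D(x) be the distance from x to the nearest centre, and set
$$f=L\min\{(r-D)_+,h\},\qquad B=\{D\le r-h\},\qquad\beta=(1-h/r)^d.$$
For U uniform on the torus, a union bound gives P(U ∈ B) ≤ β. Put $\gamma=\mathbb P(U\in B,\ D(U+Z)\ge r)$, which depends on the centres.

Choose the centres independently and uniformly. Consider the event that centre i is within r − h of U and at distance at least r from U + Z, while the other centres avoid the balls of radius r around both points. These n events are disjoint, and the avoidance has conditional probability at least $(1-2/n)^{n-1}$. Therefore
$$\liminf_{n\to\infty}\mathbb E\gamma\ge e^{-2}\beta\,\mathbb P(|X+Z|\ge r),$$
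where X is uniform in the Euclidean ball of radius r − h.

As d → ∞, we have $\beta\to e^{-2h^2}$, and r − h − |X| converges in law to $\mathcal E/(2h)$ with $\mathcal E$ standard exponential. By (10) with λ = 2h, the last probability tends to
$$\mathbb P\big(\xi\ge\mathcal E/(2h)\big)\ge\mathbb P(\xi\ge1/2)\,\mathbb P(\mathcal E\le1)>0.19.$$
Hence some d, n and centres satisfy γ ≥ β/50 and $\beta\ge e^{-2h^2}/2$.

Let $z=\mathbb Ee^{-f(U)}\le1$. Then $\pi_\rho(B)\ge\gamma/z$ and $\pi(B)\le e^{-Lh}\beta/z$. For large h, it follows that
$$\pi_\rho(B)\ge e^{-2h^2}/100\ge\Phi(-2h),\qquad\pi(B)\le50e^{-Lh}\pi_\rho(B).$$
Suppose that (3) always holds with a constant μ in place of L/2. The ratio Φ(x−μ)/Φ(x) is nondecreasing in x, because Φ is log-concave. So
$$\Phi(-2h-\mu)/\Phi(-2h)\le50e^{-Lh}.$$
The left side is equivalent to $e^{-2h\mu-\mu^2/2}$ as h → ∞, which forces μ ≥ L/2.

**First term of (5).** Let ω = 1.6. On the torus of side 2π/ω, define
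$$G(x)=\sqrt{2/d}\sum_i\cos(\omega x_i),\qquad Q(x)=\frac2d\sum_i\sin^2(\omega x_i).$$
Then $|\nabla G|^2=\omega^2Q$ and $|\nabla Q|\le2\omega/\sqrt d$.

Fix 0 < b < L/ω, K > 0, and $Q_0>1$ with $b\omega\sqrt{Q_0}<L$. Take a Lipschitz function η with values in [0,1], such that η(1) = 1 and η = 0 on $[Q_0,\infty)$. Let $G_K$ be G clipped to [−K,K], and set $f=b\,\eta(Q)G_K$. Then $|\nabla f|\le b\omega\sqrt{Q_0}+O(d^{-1/2})\le L$ for large d.

For U uniform, Q(U) → 1 in probability. By the central limit theorem, (G(U), G(U+Z)) converges to a standard normal pair with correlation $\varrho=e^{-\omega^2/2}$. Let d → ∞ and then K → ∞. The laws of G under π and $\pi_\rho$ converge to N(−b,1) and N(−bϱ,1). Testing at the midpoint of the two means gives the lower bound $2\Phi(b(1-\varrho)/2)-1$. Now let b ↑ L/ω and use (1−ϱ)/ω > 0.45.

**Second term of (5).** Let $f(x)=L(|x|-r)_+$ with r = 4(d−1)/(3L). Under π, the variable |X| − r has density proportional to $(1+y/r)_+^{d-1}e^{-Ly_+}$. By dominated convergence, it converges in law to a variable Y with density $(3L/16)e^{3Ly/4-Ly_+}$.

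Take B = {|x| > r + L/8}. Then $\pi(B)\to\frac34e^{-L^2/32}$. By (10) and Markov's inequality,
$$\pi_\rho(B^c)\to\mathbb P(Y+\xi\le-L/4)\le e^{-L^2/16}\,\mathbb Ee^{-L(Y+\xi)/4}=\tfrac34e^{-L^2/32}.$$
This completes the proof. ∎

### S.3 Proof of Theorem 2

The main step compares Δπ/π with a centred chi-square variable.

**Lemma 2.** *Let $\nu\propto e^{-g}$ be a probability density, with g smooth and $0\preceq\nabla^2g\preceq I_d$. Put $Y=d+|\nabla g|^2-\Delta g$. For every c > 0,*
$$\mathbb E_\nu(c-Y)_+\le\mathbb E(c-\chi^2_d)_+.$$
*Equality implies that $\nabla^2g=I_d$ on a nonempty open set.*

*Proof.* **Step 1: the Stein equation.** Let $\kappa=\mathbb E(c-\chi_d^2)_+$ and $\bar\kappa=\mathbb E(\chi_d^2-c)_+=d-c+\kappa$. Define
$$\psi(z)=-\frac1{2zp_d(z)}\int_0^z\big((c-s)_+-\kappa\big)p_d(s)\,ds.$$
Since $(2zp_d)'=(d-z)p_d$,
$$(z-d)\psi(z)-2z\psi'(z)=(c-z)_+-\kappa.\tag{11}$$
Direct integration gives
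$$\psi(z)=\begin{cases}-1+\dfrac{\bar\kappa}2\displaystyle\int_0^1s^{d/2-1}e^{z(1-s)/2}\,ds,&z\le c,\\[3mm]-\dfrac\kappa2\displaystyle\int_1^\infty s^{d/2-1}e^{-z(s-1)/2}\,ds,&z\ge c.\end{cases}$$
So ψ is increasing and C¹ on [0,∞), and both ψ and ψ′ are bounded.

**Step 2: changing the degrees of freedom.** For 0 ≤ k ≤ d and y ≥ 0, set $\psi_k(y)=\mathbb E\psi(y+\chi^2_{d-k})$. Integration by parts gives $\mathbb E[(\chi^2_m-m)\varphi(\chi^2_m)]=2\mathbb E[\chi^2_m\varphi'(\chi^2_m)]$ for φ = ψ(y+·). Averaging (11) at $z=y+\chi^2_{d-k}$ therefore yields
$$(y-k)\psi_k(y)-2y\psi_k'(y)=\mathbb E(c-y-\chi^2_{d-k})_+-\kappa.\tag{12}$$
Since $p_1(s)\propto s^{-1/2}e^{-s/2}$, we have $\mathbb P(\chi_1^2>s)\le2p_1(s)$. For k < d, we also have $\psi_k(y)=\mathbb E\psi_{k+1}(y+\chi_1^2)$ and $\psi'_{k+1}\ge0$. Hence
$$\psi_k(y)-\psi_{k+1}(y)=\int_0^\infty\psi_{k+1}'(y+s)\,\mathbb P(\chi_1^2>s)\,ds\le2\psi_k'(y).\tag{13}$$

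**Step 3: a vector field.** Write u = ∇g, H = ∇²g and y = |u|². Define symmetric matrix fields $T_n$ by expanding the adjugate:
$$\operatorname{adj}(I_d-H+wH)=\sum_{n=0}^{d-1}w^nT_n.$$
The left side is the cofactor matrix of the Jacobian of x ↦ x + (w−1)∇g(x). By Piola's identity, its rows are divergence-free for every w. The same then holds for each $T_n$. Set
$$V=\sum_{n=0}^{d-1}\psi_{n+1}(y)\,T_nu.$$
Using ∇ν = −νu, ∇y = 2Hu and $\operatorname{div}(T_nu)=\operatorname{tr}(T_nH)$, we get
$$-\frac{\operatorname{div}(\nu V)}\nu=\sum_{n=0}^{d-1}\Big[\psi_{n+1}\,u^\top T_nu-2\psi'_{n+1}\,u^\top HT_nu-\psi_{n+1}\operatorname{tr}(T_nH)\Big].\tag{14}$$

**Step 4: a pointwise inequality.** Fix x and use an orthonormal eigenbasis of H(x), with eigenvalues $h_i\in[0,1]$. Let $\epsilon_i$ be independent Bernoulli variables with means $h_i$. Put $N=\sum_i\epsilon_i$ and $N_i=N-\epsilon_i$.

The adjugate is diagonal, with entries $\prod_{j\ne i}(1-h_j+wh_j)=\mathbb Ew^{N_i}$. Thus
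$$(T_n)_{ii}=\mathbb P(N_i=n),\qquad(HT_n)_{ii}=\mathbb E[\epsilon_i1_{N_i=n}].$$
The right side of (14) therefore equals
$$\mathbb E\Big[\sum_iu_i^2\big(\psi_{N_i+1}-2\epsilon_i\psi'_{N_i+1}\big)-N\psi_N\Big].$$
If $\epsilon_i=1$, the coefficient of $u_i^2$ is $\psi_N-2\psi_N'$. If $\epsilon_i=0$, then N < d and the coefficient is $\psi_{N+1}$, which is at least $\psi_N-2\psi'_N$ by (13). Now use (12), Jensen's inequality and EN = Δg:
$$\begin{aligned}-\frac{\operatorname{div}(\nu V)}\nu&\ge\mathbb E\big[(y-N)\psi_N-2y\psi_N'\big]\\&=\mathbb E(c-y-\chi^2_{d-N})_+-\kappa\ \ge\ (c-Y)_+-\kappa.\end{aligned}\tag{15}$$

**Step 5: integration.** Both V and the expression (14) are O(1+|x|²), and a log-concave density has finite moments. So νV and its divergence are integrable, and ∫div(νV) = 0. Integrating (15) against ν proves the inequality.

Suppose y(x) < c and H(x) ≠ I_d. Then $y+\chi^2_{d-N}$ falls on each side of c with positive probability, so the Jensen step in (15) is strict. By continuity, equality in the lemma forces H = I_d on {y < c}. This open set contains a minimizer of g. ∎

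**Integration along the heat flow.** Let $\nu_t=P_t\pi=e^{-g_t}$ and $M_t=M/(1+Mt)$. For t > 0, the potential $g_t$ is real analytic and satisfies the standard bounds $0\preceq\nabla^2g_t\preceq M_tI_d$.

The lower bound holds because convolution preserves log-concavity (Prékopa, 1973). For the upper bound, note that φ = M|x|²/2 − f is convex. Completing the square gives
$$\nu_t(x)\propto e^{-M_t|x|^2/2}\,\mathbb E\exp\varphi\Big(\frac x{1+Mt}+\sqrt{\frac t{1+Mt}}\,Z\Big),$$
and the expectation is log-convex in x by Hölder's inequality.

After rescaling, Lemma 2 applies to $Y_t=d+(|\nabla g_t|^2-\Delta g_t)/M_t$. The heat equation, valid in L¹ for t > 0, reads
$$\partial_t\nu_t=\tfrac12M_t(Y_t-d)\nu_t.$$
Define c = c(t) ∈ (0,∞) by $F_d(c)=\nu_t(B)$. Then
$$\begin{aligned}-p_d(c)\,c'&=\tfrac12M_t\,\mathbb E_{\nu_t}[1_B(d-Y_t)]\\&\le\tfrac12M_t\big[\mathbb E_{\nu_t}(c-Y_t)_++(d-c)F_d(c)\big]\\&\le\tfrac12M_t\int_0^c(d-s)p_d(s)\,ds=M_t\,c\,p_d(c).\end{aligned}$$
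Hence (1+Mt)c(t) is nondecreasing. It is continuous at t = 0, and (6) follows.

By (6), $\pi(B)-\pi_\rho(B)\le\max_{c>0}[F_d((1+\tau)c)-F_d(c)]$. Differentiation shows that the maximum is at $c_\tau$. For $\pi=N(m,I_d/M)$, balls centred at m give equality in (6). This proves (7), with equality for these targets.

Conversely, suppose equality holds in (7), and take $B=\{\pi>\pi_\rho\}$. Then (1+Mt)c(t) is constant on [0,ρ²], so Lemma 2 is an equality for 0 < t < ρ². By analyticity, $\nabla^2g_t=M_tI_d$ everywhere. Thus $\nu_t=N(m,(M^{-1}+t)I_d)$, and dividing characteristic functions gives $\pi=N(m,I_d/M)$. ∎

### S.4 Proof of Corollary 1

We use the usual comparison of binary experiments (Blackwell, 1953). For s > 0, inequality (6) gives
$$\int(\pi-s\pi_\rho)_+=\sup_B\big[\pi(B)-s\pi_\rho(B)\big]\le\sup_{c>0}\big[F_d((1+\tau)c)-sF_d(c)\big],$$
with equality for the Gaussian target. Under $\pi_\rho$, the ratio $\pi/\pi_\rho$ has mean one. It is therefore smaller in convex order than its Gaussian counterpart.

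Csiszár divergences in either order are expectations of convex functions of this ratio, which proves the first claim. A Gaussian integral then gives (8).

Finally, $zp_d(z)$ is largest at z = d, so (7) is at most $d\,p_d(d)\log(1+\tau)$. Stirling's lower bound gives
$$d\,p_d(d)=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\le\sqrt{\frac d{4\pi}}.\qquad∎$$

### S.5 Proof of Theorem 3

Write $t_j=\rho_j^2$ and $T=\max_jt_j$. We may assume T > 0.

**Part i).** We smooth the factors so that all of them finish at time T. For s ∈ [0,T], define
$$A_s=\{j:s>T-t_j\},\qquad g_j=-\log P_{(s-T+t_j)_+}e^{-f_j},$$
$$\Pi_s=e^{-\sum_jg_j},\qquad K_s=\sum_{j\notin A_s}f_j.$$
Then $\Pi_0\propto\pi$ and $\Pi_T\propto\pi_\rho$. For $j\in A_s$, we have $\partial_sg_j=\frac12(\Delta g_j-|\nabla g_j|^2)$. So, except at finitely many times,
$$\partial_s\Pi_s=\tfrac12\operatorname{div}(\nabla\Pi_s+\Pi_s\nabla K_s)+w_s\Pi_s,\qquad w_s=-\tfrac12\sum_{j\in A_s}\sum_{i\ne j}\nabla g_i\cdot\nabla g_j.$$
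Since $|\nabla g_j|\le L_j$, we have $\int_0^T\sup_x|w_s|\,ds\le R/2$.

Let ν be the law at time T of $dX_s=-\frac12\nabla K_s(X_s)\,ds+dW_s$ with $X_0\sim\pi$. Lemma 1 applies with $b_s=\frac12\sum_{j\in A_s}\nabla f_j$ and μ = S/2, because $\int_0^T(\sum_{j\in A_s}L_j)^2ds=S^2$. Hence $\|\nu-\pi\|_{\rm TV}\le2\Phi(S/4)-1$.

For $0\le\varphi\in C_c^\infty$, let $v_s(x)=\mathbb E[\varphi(X_T)\mid X_s=x]$. This function is bounded, has bounded spatial derivatives, and solves the backward Kolmogorov equation piecewise in time. The bounds $|\partial^\alpha e^{-f_j}|\le C_\alpha e^{-f_j}$ are preserved by $P_t$. Together with (9), they bound $\Pi_s$ and its derivatives by multiples of $e^{-f}$. We may thus integrate by parts to obtain
$$\frac d{ds}\int v_s\Pi_s=\int w_sv_s\Pi_s.$$
By Grönwall's inequality, $\int\varphi\,\Pi_T$ lies within a factor $e^{\pm R/2}$ of $\nu(\varphi)\int e^{-f}$. So $\pi_\rho\propto e^w\nu$ with |w| ≤ R/2. The tilting bound and the triangle inequality finish part i).

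**Upper bound in ii).** Let $I=\{j:(\Lambda-L_j)\rho_j>\sqrt d\}$, and apply part i) with $\rho_j$ replaced by zero for j ∈ I. By (9), restoring these tolerances is a tilt with oscillation at most $2\sqrt d\sum_IL_j\rho_j+S^2/2$. Hence
$$\mathcal B_d\le S/5+R_d/2+S^2/8.$$
This proves the claim for S ≤ 2. For S > 2 the claim is trivial.

**Lower bound in terms of S.** Assume first that S ≤ 1. If $\rho_j=0$, take $f_j=0$. Otherwise choose the integer $k_j$ with $2^{k_j}\le\rho_j<2^{k_j+1}$, and take
$$f_j(x)=L_j2^{k_j}\cos(2^{-k_j}x_1).$$
These potentials are defined on a common torus. Write $h_b=\sum_kb_k\cos(2^{-k}x_1)$ for a finite sequence b. Then $f=h_a$ with $a_k=2^k\sum_{j:k_j=k}L_j$, and $\sum_jP_{t_j}f_j=h_{\tilde a}$ with $0\le\tilde a_k\le e^{-1/2}a_k$. Also,
$$|a|^2\le S^2\le4\sum_{k,l}a_ka_l2^{-|k-l|}\le12|a|^2.$$

We use the classical Riesz product argument, with expectations under the uniform law. A nonempty signed sum of distinct powers of two is nonzero, so products of distinct cosines in $h_b$ have mean zero. The inequality $e^{sy}\le\cosh s+y\sinh s$ for |y| ≤ 1 then gives $\mathbb Ee^{h_b}\le e^{|b|^2/2}$ for every b.

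It follows that $\mathbb Eh_b^4\le C|b|^4$ with C universal. Since $\mathbb Eh_b^2=|b|^2/2$, Hölder's inequality gives $\mathbb E|h_b|\ge c_1|b|$ with $c_1>0$ universal. Moreover, for |b| ≤ 1,
$$\mathbb E\Big|\frac{e^{-h_b}}{\mathbb Ee^{-h_b}}-(1-h_b)\Big|\le2(\mathbb Ee^{-h_b}-1)\le2|b|^2.$$
By (9) and tilting, $\pi_\rho$ is within S²/8 of the law proportional to $e^{-h_{\tilde a}}$. Therefore
$$\mathcal B_d\ge\tfrac12\mathbb E|h_{a-\tilde a}|-2|a|^2-S^2/8\ge c_2S-3S^2.$$
Decreasing the $L_j$ cannot increase $\mathcal B_d$. For arbitrary S, we may thus scale them down until S equals min{S, 1, c₂/6}. This gives a universal $c_3>0$ with
$$\mathcal B_d\ge c_3\min\{1,S\}.\tag{16}$$

**A two-mode construction.** Partition the indices into sets $\mathcal F$ and $\mathcal C$ such that $\lambda=\sum_{\mathcal F}L_j-\sum_{\mathcal C}L_j>0$. Let $f_j^+=L_j|x|$ for all j. Let $f_j^-=f_j^+$ on $\mathcal F$ and $f_j^-=-f_j^+$ on $\mathcal C$. Define
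$$r^\pm=\int e^{-\sum_j(f_j^\pm)_{\rho_j}}\Big/\int e^{-\sum_jf_j^\pm}.$$
We claim that
$$\mathcal B_d\ge\tanh\big(\tfrac14\log(r^-/r^+)\big).\tag{17}$$
Let $x_\pm=\pm ne_1$ and $\zeta(s)=\min\{s,(n-s)_+\}$, and fix a real b. Take the $L_j$-Lipschitz potentials
$$f_j=\begin{cases}L_j\min\{|x-x_+|,\ |x-x_-|+b\},&j\in\mathcal F,\\L_j\big[\zeta(|x-x_+|)-\zeta(|x-x_-|)\big],&j\in\mathcal C.\end{cases}$$
As n → ∞, $f_j(x_\pm+\cdot)$ converges pointwise to $f_j^\pm$, except for an added constant $L_jb$ at $x_-$ when $j\in\mathcal F$. The smoothed potentials converge in the same way. On the half-space $\{\pm x_1>0\}$, we have $\sum_jf_j\ge\lambda|x-x_\pm|-\Lambda|b|$.

By (9) and dominated convergence, the odds of $\{x_1<0\}$ converge to some o under π, and to $o\,r^-/r^+$ under $\pi_\rho$. The value o is proportional to $\exp(-b\sum_{\mathcal F}L_j)$. Choosing b so that $o=(r^-/r^+)^{-1/2}$ proves (17).

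**Lower bound in terms of $R_d$.** By (16), only the case S ≤ 1 and $R_d\ge160S$ remains. Take $\mathcal C=\{j:\Lambda\rho_j\ge8\}$. Then $S\ge(8/\Lambda)\sum_{\mathcal C}L_j$, so λ ≥ 3Λ/4. For $i,j\in\mathcal F$, we have $t_it_j\le64\Lambda^{-2}\min(t_i,t_j)$. Hence
$$\Lambda\sum_{\mathcal F}L_jt_j\le8S.\tag{18}$$
Let X have density proportional to $e^{-\lambda|x|}$, so that E|X| = d/λ. Put $m_j=\mathbb E|X+\rho_jZ|-\mathbb E|X|$. By (9) and Jensen's inequality,
$$\log r^+\le S^2/2,\qquad\log r^-\ge\sum_{\mathcal C}L_jm_j-\sum_{\mathcal F}L_jm_j.$$
Integration by parts gives
$$\frac d{dt}\mathbb E|X+\sqrt tZ|=\frac\lambda2\,\mathbb E\Big[\nabla(P_t|\cdot|)(X)\cdot\frac X{|X|}\Big]\le\frac\lambda2,$$
so $m_j\le\Lambda t_j/2$.

Now let $j\in\mathcal C$. If d = 1, then $m_j\ge\rho_j\mathbb E|Z|-1/\lambda\ge\rho_j/2$. If d ≥ 2, the component of Z orthogonal to X has expected norm at least $\sqrt{2(d-1)/\pi}\ge\sqrt d/2$. Jensen's inequality for the norm on ℝ² then gives
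$$m_j\ge\sqrt{d^2/\lambda^2+t_jd/4}-d/\lambda\ge\tfrac13\min\{\lambda t_j/4,\ \rho_j\sqrt d/2\}.$$
In both cases, $m_j\ge\frac1{16}\rho_j\min\{\sqrt d,\Lambda\rho_j\}$. Combining these estimates with (18),
$$\log(r^-/r^+)\ge\frac{R_d-8S}{16}-4S-\frac S2\ge\frac{R_d}{32}.$$
By (17), $\mathcal B_d\ge\tanh(R_d/128)$. Together with (16), this proves ii).

**Part iii).** Relabel so that $L_1\ge L_2$. We may assume $L_1>L_2$, since the case of equality follows by decreasing $L_2$ slightly. Take $\mathcal C=\{2\}$. With $Z_1,Z_2$ independent standard Gaussian vectors and $D_j=|X+\rho_jZ_j|-|X|$, we have
$$r^\pm=\mathbb E\exp(-L_1D_1\mp L_2D_2),$$
where X has density proportional to $e^{-(L_1\pm L_2)|x|}$.

By (10), as d → ∞ the $D_j$ converge jointly to independent variables with laws $N((L_1\pm L_2)t_j/2,\ t_j)$. The corresponding limiting expectations are $e^{\mp R/2}$. Fatou's lemma gives $\liminf r^-\ge e^{R/2}$.

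For $r^+$, inequality (9) and convexity of the norm bound the second moment of the integrand by $e^{2S^2}$. The integrands are thus uniformly integrable, and $r^+\to e^{-R/2}$. Inequality (17) concludes the proof. ∎
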